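# Below Two: The Exact Error of Agnostic Distribution Learning, and the Cost of Beating It

Claude

*Autonomous unpublished manuscript*

## Abstract

An agnostic distribution learner is judged against $\mathrm{opt}$, the total variation distance from the sampled distribution to a reference class. For finite classes and for piecewise polynomials, the best constant multiplying $\mathrm{opt}$ is known to be 2. We determine what lies below this constant.

On unrestricted domains, the optimal worst-case error is exactly $2\,\mathrm{opt}-\mathrm{opt}^2$, which is informative for every $\mathrm{opt}<1$. For piecewise polynomials it can be approached in near-linear time. It follows that error $(2-\alpha)\mathrm{opt}+\epsilon$ is achievable with a domain-independent sample when $\epsilon>\alpha^2/4$. When $\epsilon<\alpha^2/4$, we show that it takes $\Theta(N/\log N)$ samples on a domain of size $N$, where the previous lower bound was $\Omega(\sqrt N)$. For $\epsilon$ below a constant times $\alpha^2$, and for $\alpha$ down to an inverse power of $N$, we find the sample complexity up to absolute constants:
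$$\Theta\left(\Big(\frac{\alpha^5}{\epsilon^2}+\frac{\alpha^{5/2}}{\epsilon}\Big)\frac N{\log N}\right).$$

## 1 Introduction

Distribution estimators are designed around a class $\mathcal C$ of simple distributions, although data seldom come from a member of that class. The usual way to account for the mismatch is to compare the estimator's total variation (TV) error with
$$\mathrm{opt}=\inf_{q\in\mathcal C}\mathrm{TV}(f,q),$$
where $f$ generates the $n$ samples. An estimator $f^{\rm est}$ has *factor* $c$ and *additive term* $\epsilon$ if, for every $f$,
$$\mathbb E\,\mathrm{TV}(f^{\rm est},f)\le c\cdot\mathrm{opt}+\epsilon .$$

Yatracos (1985) obtained factor 3. Chan et al. (2014) showed that on $N$ symbols, a factor below 2 with a small additive term requires $\Omega(\sqrt N)$ samples. Bousquet et al. (2019; 2021) achieved factor 2 for finite classes. Kale et al. (2026) and Aamand et al. (2026) did so with the optimal additive term $O(\sqrt{\log|\mathcal C|/n})$.

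For the class $\mathcal P_{t,d}$ of $t$-piece degree-$d$ polynomials, Acharya et al. (2017) obtained a constant factor in near-linear time. The TURF algorithm of Hao et al. (2022) lowered it to any constant above 2. They also showed that 2 is optimal whenever $(t,d)\ne(1,0)$.

These results leave two questions. First, $2\,\mathrm{opt}$ cannot be the true error, since it says nothing once $\mathrm{opt}\ge1/2$. What is the true error? Second, data are recorded with finite precision, and on $N$ symbols enough samples give factor 1. How many are needed for factor 1.9, or 1.99?

The following example suggests an answer to the first question.

**Example 1.** Let $q$ be uniform on a random arc of length $a$ in a circle of length 1. Form $f$ by keeping $q$ on a finely scattered random $a$-fraction of the arc, and spreading the remaining mass $1-a$ over many random atoms outside the arc. Then $\mathrm{TV}(f,q)=1-a$, yet the samples look uniform. Each point belongs to the support of $f$ with probability $a^2$. Every estimator therefore errs by about $1-a^2=2(1-a)-(1-a)^2$.

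We show that this example is the worst case, and determine how many samples it takes to do better.

## 2 Contributions

Denote the least additive term that accompanies factor $2-\alpha$ by
$$\Delta_\alpha(\mathcal C,n)=\inf_{f^{\rm est}}\sup_f\Big(\mathbb E\,\mathrm{TV}(f^{\rm est},f)-(2-\alpha)\,\mathrm{opt}\Big).$$

**Upper Bounds:** For every finite class on any domain, Theorem 5 achieves error
$$2\,\mathrm{opt}-\mathrm{opt}^2+O\big(\sqrt{\log(n|\mathcal C|)/n}\big),$$
and shows that $\Delta_\alpha\le\alpha^2/4+O(\sqrt{\log|\mathcal C|/n})$. For instance, error $\mathrm{opt}+1/4$ is always attainable in the limit. The same law holds for $\mathcal P_{t,d}$, and Theorem 6 approaches it in near-linear time at the min-max rate. On finite domains, Theorem 7 goes below this law with a different estimator, which we call SWEEP.

**Lower Bounds:** Theorem 11 shows that $2\,\mathrm{opt}-\mathrm{opt}^2$ cannot be improved with $o(N/\log N)$ samples, even for three-piece histograms. Theorem 12 matches SWEEP for larger samples. It applies to $\mathcal P_{t,d}$ for every $(t,d)\ne(1,0)$.

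**Sample Complexity:** Together the bounds give our main result, Theorem 13. For classes of $2^k$ distributions on $N$ symbols, and $(k/N)^{2/25}\le\alpha\le1$,
$$\sup_{\mathcal C}\Delta_\alpha(\mathcal C,n)=\Theta\left(\sqrt{\frac kn}+\min\Big\{\alpha^2,\ \alpha^{5/2}(\sigma+\sigma^2)\Big\}\right),\qquad \sigma^2=\frac{N}{n\ln(N/k)}.$$
Corollary 14 derives the formula in the abstract and the sharp threshold at $\epsilon=\alpha^2/4$.

We do not determine the rate for smaller $\alpha$, or the behavior exactly at the threshold. SWEEP keeps a weight for each member of $\mathcal C$, so for piecewise polynomials its guarantee concerns samples and not running time.

**Techniques and Earlier Work:** The estimator of Section 4 runs multiplicative weights with one sample per round, as in Kale et al. (2026); see also Aamand et al. (2026). The new ingredient there is Lemma 3.

For small classes, factor 1 with $O(N/(\epsilon^2\log N))$ samples follows from the distance estimators of Valiant & Valiant (2011) and Jiao et al. (2018). Mixing such an estimator with a factor-2 estimator gives a coefficient $\alpha$ where the optimal one is $\alpha^{5/2}$.

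Unbiased estimation of a smooth approximant, and lower bounds by moment matching, go back to Lepski et al. (1999). Wu & Yang (2016) and Jiao et al. (2018) developed them for Poisson counts. Canonne et al. (2022) used moment matching to obtain a similar two-term rate for tolerant testing. SWEEP's rule of choosing a value that balances the experts is that of defensive forecasting (Vovk et al., 2005).

## 3 Setup

### 3.1 Notation and Definitions

Write $[N]=\{1,\dots,N\}$ and $y_+=\max\{y,0\}$. The total mass of $g\ge0$ is $|g|$, and $g$ is a *sub-distribution* if $|g|\le1$. The *overlap* of two sub-distributions is
$$\mathrm{ov}(f,g)=\int\min\{f,g\}.$$
It is concave in $g$. For distributions, $\mathrm{TV}(f,g)=\frac12\|f-g\|_1=1-\mathrm{ov}(f,g)$.

On a bounded interval or on $[N]$, the class $\mathcal P_{t,d}$ consists of the distributions that agree with a polynomial of degree at most $d$ on each part of a partition into at most $t$ intervals. Estimators may be randomized and may output any distribution. Implicit constants are absolute unless parameters are declared fixed.

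### 3.2 Preliminaries

We use exponential weights (Freund & Schapire, 1997) in the following form. There are $M$ experts, whose gains in round $i$ lie in a known interval $[-B_i,B_i]$. Let $V=\sum_iB_i^2$ and $\eta=\sqrt{2\ln M/V}$. An expert's weight is proportional to $\exp(\eta\cdot\text{its past gains})$.

**Property 2.** *If the weighted average gain is at most 0 in every round, then every expert's total gain is at most $\sqrt{2V\ln M}$.*

Indeed, by Hoeffding's lemma, round $i$ multiplies the sum of the unnormalized weights by at most $e^{\eta^2B_i^2/2}$.

We also use the VC inequality (Devroye & Lugosi, 2001). If $f^{\rm emp}$ is the empirical distribution, the supremum of $|f^{\rm emp}(S)-f(S)|$ over unions $S$ of $K$ intervals has expectation $O(\sqrt{K/n})$.

## 4 A $(2-\mathrm{opt})$-Factor Estimator for Any Domain

### 4.1 Intuition and Results

In terms of overlaps, we want $\mathrm{ov}(f,g)\ge\mathrm{ov}(f,q)^2$. The square is the maximum of its tangents $2a\cdot\mathrm{ov}(f,q)-a^2$. Each tangent can be certified by a single bounded statistic.

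For $a\in[0,1)$ and numbers $g,q\ge0$, define
$$\psi_a(g,q)=\Big(1-\frac{(1-a)^2q}{q-g}\Big)_+\quad\text{if }g<q,\qquad\psi_a(g,q)=0\quad\text{otherwise}.$$

**Lemma 3.** *Let $g$ be a density and $q$ a sub-density with respect to a common measure. For every distribution $f$,*
$$\mathrm{ov}(f,g)\ge2a\cdot\mathrm{ov}(f,q)-a^2-\int\psi_a(g,q)\,d(f-g).$$

*Proof.* Fix a point, let $\psi=\psi_a(g,q)$, and consider
$$F(p)=\min\{p,g\}-2a\min\{p,q\}+a^2q+\psi\cdot(p-g).$$
This function is concave on $[0,q]$ and nondecreasing on $[q,\infty)$. It is therefore nonnegative if $F(0),F(q)\ge0$.

If $\psi=0$, then $g\ge(2a-a^2)q$, and both inequalities hold. If $\psi>0$, then $F(q)=0$ and $F(0)=(aq-g)^2/(q-g)$.

Now integrate $F\ge0$, taking $p$ to be the density of the absolutely continuous part of $f$. Including the singular part only increases $\int\psi\,df$. ∎

### 4.2 Construction

Take a finite set $\mathcal E$ of experts $e=(q_e,a_e)$, where $q_e$ is a sub-density and $a_e\in[0,1)$. Given weights $w_e$, let
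$$F_x(u)=\sum_ew_e\,\psi_{a_e}(u,q_e(x)),\qquad g_\tau(x)=\min\{u\ge0:F_x(u)\le\tau\}.$$
The function $F_x$ is continuous, strictly decreasing while positive, and zero from $\max_eq_e(x)$ onward. By dominated convergence, $|g_\tau|$ is continuous in $\tau\in[0,1]$, and it vanishes at $\tau=1$.

If $|g_0|\ge1$, choose $\tau$ with $|g_\tau|=1$ and set $g=g_\tau$. Otherwise set $\tau=0$ and obtain a density $g$ by adding mass to $g_0$. In both cases,
$$F_x(g(x))\le\tau\ \text{ for all }x,\quad\text{with equality when }g(x)>0.\tag{1}$$

In round $i$, compute this density $g^i$ from the current weights and draw the sample $X_i$. Give expert $e$ the gain
$$\psi_{a_e}\big(g^i(X_i),q_e(X_i)\big)-\int\psi_{a_e}(g^i,q_e)\,g^i.$$
The output is $f^{\rm est}=\frac1n\sum_ig^i$.

**Lemma 4.** *For every $f$ and every $(q,a)\in\mathcal E$,*
$$\mathbb E\,\mathrm{ov}(f,f^{\rm est})\ge2a\cdot\mathrm{ov}(f,q)-a^2-\sqrt{2\ln|\mathcal E|/n}.$$

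*Proof.* The gains lie in $[-1,1]$. By (1), their weighted average is at most $\tau-\tau=0$, so Property 2 applies. Given the past, the expected gain of $(q,a)$ is $\int\psi_a(g^i,q)\,d(f-g^i)$. Average Lemma 3 over the rounds and use concavity of the overlap. ∎

### 4.3 Applying the Estimator

**Theorem 5.** *Let $n\ge2$.*

1. *For every finite class and $\alpha\in(0,2]$, $\ \Delta_\alpha(\mathcal C,n)\le\alpha^2/4+\sqrt{2\ln|\mathcal C|/n}$.*
2. *For every finite class, a single estimator satisfies, for all $f$,*
$$\mathbb E\,\mathrm{TV}(f^{\rm est},f)\le2\,\mathrm{opt}-\mathrm{opt}^2+O\big(\sqrt{\ln(n|\mathcal C|)/n}\big).$$
3. *Part 2 holds for $\mathcal P_{t,d}$, on an interval or on $[N]$, with last term $O(\sqrt{t(d+1)\ln n/n})$.*

If we allow an arbitrarily small increase in the factor, as TURF does, we can remove the logarithm and obtain a fast algorithm.

**Theorem 6.** *For $\mathcal P_{t,d}$ on an interval and $\gamma\in(0,1)$, an estimator computable in time $n\cdot\mathrm{poly}(d,\log n,1/\gamma)$ satisfies, for all $f$,*
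$$\mathbb E\,\mathrm{TV}(f^{\rm est},f)\le(2+\gamma)\,\mathrm{opt}-\mathrm{opt}^2+O\Big(\gamma^{-3}\sqrt{t(d+1)/n}\Big).$$

Both theorems are proved in Appendix A.

## 5 A $(2-\alpha)$-Factor Estimator for Finite Domains

From now on the domain is $[N]$. For an integer $1\le k\le N/3$, let
$$\ell=\ln(N/k),\qquad\sigma=\sqrt{N/(n\ell)},\qquad\bar\sigma=\sigma+\sigma^2.$$

### 5.1 Intuition and Results

**Theorem 7.** *If $|\mathcal C|\le2^k$ and $\alpha\in(0,1]$, then*
$$\Delta_\alpha(\mathcal C,n)=O\Big(\big(\alpha^{5/2}+(k/N)^{1/5}\big)\,\bar\sigma\Big).$$

Here is an informal account of the exponent. Suppose two candidates differ by $2b$ at each symbol. To hide which one is right, an adversary follows it on most symbols and moves a fraction of about $b/v$ of the probabilities by a distance $v$, so that the means agree. This forces a factor of about $2-b/v$.

A learner can estimate sums of functions that are smooth at a certain scale $s$. To such functions the two cases first differ in a cubic term, of relative size $(v/s)^2$.

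Both effects have size $\alpha$ when $v=\sqrt\alpha\,s$ and $b=\alpha^{3/2}s$. The excess error is then $\alpha b=\alpha^{5/2}s$ per symbol.

### 5.2 A Smooth Sign Test

We need a smooth version of $\mathrm{sign}(p-g)$ whose resolution corresponds to $m\gg n$ samples. Uniform approximation is not enough, because its shape near $p=g$ determines the exponent.

**Lemma 8.** *There is a constant $C_0$ with the following property. For $n,m>0$ and $g\ge0$, let*
$$s(g)=C_0\big(\sqrt{g/m}+1/m\big).$$
*There is a function $\Psi_g$ on $[0,\infty)$ such that, with $z=(p-g)/s(g)$, the value $\Psi_g(p)$ has the sign of $z$ and*
$$\frac{|z|}{1+|z|}\le|\Psi_g(p)|\le\frac{|z|}{\sqrt{1+z^2}}.\tag{2}$$
*Both $\Psi_g(p)$ and $\Psi_g(p)^4$ have unbiased estimators based on one $\mathrm{Poi}(np)$ count, bounded in absolute value by $3e^{4m/n}$.*

The next lemma takes the place of Lemma 3. Its parameter $\nu$ is a price on mass, which we will use to normalize the output.

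**Lemma 9.** *For $\alpha\in(0,1]$ and $\nu\in[-1,1]$ there exist*

- *a function $\mathrm{cost}(u)=c|u|+\mu u$, with $c\le2-\alpha$ and $0\le c\pm\mu\le2$,*
- *a test $\chi_g$, of the form $\Psi_g+\nu$ or $\Psi_g\pm\Psi_g^4/10$,*
- *a multiplier $\lambda(b,s)$, with $b\lambda\ge0$ and $|\lambda|\le3(s+|b|)$,*

*such that for all $p,q,g\ge0$,*
$$|p-g|+\nu(p-g)\le\mathrm{cost}(p-q)+O(\alpha^{5/2})\,s(g)+\lambda\big(q-g,s(g)\big)\,\chi_g(p).\tag{3}$$
*The multiplier is continuous except for a possible jump at $b=0$. There, (3) holds for every value between the one-sided limits.*

### 5.3 Construction

The last term of (3) is a product of a multiplier, which does not involve $p$, and a test, which does not involve $q$. We can therefore choose $g(x)$ so that the multipliers average to zero *before* reading the count of symbol $x$. Exponential weights then runs over symbols instead of samples, and each test uses its symbol's entire count.

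Set
$$m=n\ell/50,\qquad\delta=(k/N)^{1/5},\qquad W=\frac{\ell\bar\sigma}{\delta N},\qquad J=\lceil\ell/\delta^2\rceil.$$
We describe the algorithm with $4n$ samples, which affects only constants.

**Algorithm SWEEP**

1. Compute $f^{\rm emp}$ from $n$ samples. Take $\mathrm{Poi}(n)$ further samples, and let $Y_x$ count symbol $x$ among them. If the samples run out, output any distribution.
2. Let $I_x=[(f^{\rm emp}(x)-W)_+,\ f^{\rm emp}(x)+W]$. For $q\in\mathcal C$, let $\tilde q(x)$ be the point of $I_x$ nearest to $q(x)$.
3. Let $g^0(x)$ and $g^J(x)$ be the lower and upper ends of $I_x$. Put $\nu_i=-1+2i/J$.
4. For each $0<i<J$, take $\lambda,\chi$ from Lemma 9 with $\nu=\nu_i$, and run exponential weights over $\mathcal C$. In round $x=1,\dots,N$:
   - Choose $g=g^i(x)\in I_x$ such that $\sum_qw_q\,\lambda(\tilde q(x)-g,s(g))=0$.
   - From $Y_x$, compute the unbiased estimate $\hat\chi$ of $\chi_g(f(x))$.
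   - Give each $q$ the gain $\lambda(\tilde q(x)-g,s(g))\,\hat\chi$.
5. Find $i$ with $|g^i|\le1\le|g^{i+1}|$. Output the convex combination of $g^i$ and $g^{i+1}$ that has mass 1.

The sum in Step 4 can be taken nonnegative at the lower end of $I_x$ and nonpositive at the upper end. Lemma 9 lets us fill its jumps, so a root exists. Step 5 is possible because $|g^0|\le1\le|g^J|$. Appendix B proves the two lemmas and Theorem 7.

## 6 Optimal Sample Complexity

### 6.1 Construction

Earlier lower bounds on the factor rely on the birthday paradox, and so stop at $\sqrt N$ samples. The next lemma extends such constructions. If two priors on a symbol's probability agree in one or two moments, a small modification makes the resulting counts almost identically distributed.

**Lemma 10.** *Let $r=1/N$, $s=r\bar\sigma$ and $j\in\{1,2\}$. Let $v\le c_0s$, where $c_0>0$ is a small constant. Suppose the laws $\mu_0,\mu_1$ on $[0,\infty)\cap[r-v,r+v]$ share their first $j$ moments and satisfy $\int|p-r|\,d\mu_i\le\bar b$.*

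*Then there are measures $\zeta_0,\zeta_1$ on $[0,\infty)$, of equal mass $w=O((v/s)^j)$, such that the laws $\tilde\mu_i=(1-w)\mu_i+\zeta_i$ satisfy:*

1. *$\int|p-r|\,d\zeta_i=O(\bar b\,(v/s)^j)$.*
2. *Both are supported within $O(\ell^2s)$ of $r$.*
3. *The laws of $\mathrm{Poi}(4nP)$ for $P\sim\tilde\mu_0$ and $P\sim\tilde\mu_1$ are within TV distance $e^{-3\ell}$.*

### 6.2 Results

Applying the lemma with $j=1$ to Example 1 shows that Theorem 5 is exact.

**Theorem 11.** *Fix an integer $M$ and a multiple $a\in(0,1)$ of $1/M$. There are classes of $M$ three-piece histograms on $[N]$ with the following property. If $n=o(N/\log N)$, then for every estimator some $f$ satisfies*
$$\mathrm{opt}\le1-a+o(1)\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(f^{\rm est},f)\ge1-a^2-o(1).$$

Identify $[N]$ with $N$ equal cells of an interval and let $N\to\infty$. The bound then holds on an interval for every $n$.

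Applying the lemma with $j=2$ gives the exponent $5/2$.

**Theorem 12.** *Let $N/k$ exceed a large constant, and let $(k/N)^{2/25}\le\alpha\le1$. Some class of $2^k$ distributions satisfies*
$$\Delta_\alpha(\mathcal C,n)=\Omega\big(\min\{\alpha^2,\alpha^{5/2}\bar\sigma\}\big).$$
*For $k=1$, the class may be chosen inside $\mathcal P_{2,0}$ or inside $\mathcal P_{1,1}$.*

Combining the upper and lower bounds gives the main result.

**Theorem 13.** *Under the conditions of Theorem 12, for all $n\ge k$,*
$$\sup_{|\mathcal C|\le2^k}\Delta_\alpha(\mathcal C,n)=\Theta\Big(\sqrt{k/n}+\min\{\alpha^2,\ \alpha^{5/2}(\sigma+\sigma^2)\}\Big).$$

**Corollary 14.** *Let $n^*$ be the least $n$ for which $\Delta_\alpha(\mathcal P_{t,d},n)\le\epsilon$ on $[N]$.*

1. *Fix $t\ge3$, $d\ge0$, $\alpha\in(0,1]$ and $\epsilon>0$, and let $N\to\infty$. Then $n^*=O(1)$ if $\epsilon>\alpha^2/4$, and $n^*=\Theta(N/\log N)$ if $\epsilon<\alpha^2/4$.*
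2. *There is a constant $c>0$ such that, if $(t,d)\ne(1,0)$, $\ N^{-1/25}\le\alpha\le1$, $\ \epsilon\le c\alpha^2$ and $t(d+1)\ln(N/\epsilon)\le c\sqrt N$, then*
$$n^*=\Theta\left(\Big(\frac{\alpha^5}{\epsilon^2}+\frac{\alpha^{5/2}}\epsilon\Big)\frac N{\log N}\right).$$

Thus, for small $\epsilon$, every fixed factor in $[1,2)$ costs the same order of samples as factor 1. That order is within a logarithm of the cost of learning an arbitrary distribution on $[N]$. The proofs are in Appendix C.

## A Proofs for Section 4

### A.1 Proof of Theorem 5

For Part 1, apply Lemma 4 with $\mathcal E=\mathcal C\times\{1-\alpha/2\}$. When $a=1-\alpha/2$,
$$1-2a(1-\mathrm{opt})+a^2=(2-\alpha)\mathrm{opt}+\alpha^2/4.$$

For Part 2, let $a$ range over $\{0,1/n,\dots,1-1/n\}$. Since $2ay-a^2=y^2-(y-a)^2$, every $q\in\mathcal C$ satisfies
$$\mathbb E\,\mathrm{ov}(f,f^{\rm est})\ge\mathrm{ov}(f,q)^2-n^{-2}-\sqrt{2\ln(n|\mathcal C|)/n}.\tag{4}$$
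This also holds for classes of sub-distributions.

For Part 3, we may use $2n$ samples. The first $n$ define a finite class, as follows.

Given $q\in\mathcal P_{t,d}$, shrink each piece to the closed interval spanned by the samples it contains, and set $q$ to zero elsewhere. This removes at most $2t$ sample-free intervals. The largest $f$-mass of such an interval has expectation $O(\ln n/n)$. Hence the overlap falls by $O(t\ln n/n)$ in expectation.

There are at most $(n+1)^{2t}$ possible systems of shrunken intervals. For each system, the resulting sub-distributions lie in the unit ball of a normed space of dimension at most $t(d+1)$. They contain an $\ell_1$-net of radius $1/n$ and size at most $(3n)^{t(d+1)}$. Apply (4) to the union of these nets, using the other $n$ samples. ∎

### A.2 Proof of Theorem 6

Assume $\gamma\le1/2$. We use two results of Hao et al. (2022, Sections 4.2 and 5).

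- For $\delta\in(0,1)$, every interval has an explicit partition into $O((d+1)/\delta)$ cells such that replacing any degree-$d$ polynomial by its cell averages changes it by at most a $\delta$-fraction of its $\ell_1$ norm.
- Within the stated time, TURF returns a piecewise polynomial $g_1$ of integral 1 with $\frac12\|g_1-f\|_1\le(2+\gamma)\mathrm{opt}+Z_1$. Here $Z_1\ge0$ and $\mathbb EZ_1=O(\sqrt{t(d+1)/(\gamma^3n)})$.

Let $\delta=\gamma^3/4$. Cut the domain at $O(t/\delta)$ points so that each remaining open interval has empirical mass at most $\delta/t$. Subdivide these intervals as in the first result, and treat each cut point as its own cell. There are $K=O(t(d+1)/\delta^2)$ cells.

Let $g_2$ and $\bar f$ be the histograms of $f^{\rm emp}$ and $f$ on these cells. Let $Z$ be the supremum in the VC inequality for $K$ intervals. Then $\mathrm{TV}(g_2,\bar f)\le Z$.

Given $q\in\mathcal P_{t,d}$, delete it on the at most $t$ open intervals that contain a breakpoint, and replace it by its cell averages elsewhere. The result $\bar q$ satisfies
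$$\mathrm{ov}(f,\bar q)\ge\mathrm{ov}(f,q)-2\delta-Z.$$
The test $\psi_a(\bar f,\bar q)$ is constant on cells, so its integral against $f-\bar f$ vanishes. Optimizing $a$ in Lemma 3 gives $\mathrm{ov}(f,\bar f)\ge\mathrm{ov}(f,\bar q)^2$. With $Z_2=3Z$, it follows that
$$\mathrm{TV}(g_2,f)\le2\,\mathrm{opt}-\mathrm{opt}^2+\gamma^3+Z_2.\tag{5}$$

Output $g_1$ if $\frac12\|g_1-g_2\|_1\le\gamma^2$, and $g_2$ otherwise. Replacing $g_1$ by its normalized positive part does not increase its error. There are three cases.

- We output $g_1$ and $\mathrm{opt}\le\gamma$. TURF's bound is at most $(2+2\gamma)\mathrm{opt}-\mathrm{opt}^2+Z_1$.
- We output $g_1$ and $\mathrm{opt}>\gamma$. By (5) and the triangle inequality, the error is at most $(2+2\gamma)\mathrm{opt}-\mathrm{opt}^2+Z_2$.
- We output $g_2$. The triangle inequality gives $\gamma^2<5\,\mathrm{opt}+\gamma^3+Z_1+Z_2$. Hence the term $\gamma^3$ in (5) is at most $10\gamma\,\mathrm{opt}+Z_1+Z_2$.

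Take expectations and replace $\gamma$ by $\gamma/10$. We may assume $K\le n$, since the claim is otherwise trivial. The work beyond TURF is a sort and $O(K)$ integrations of absolute values of polynomials. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 8

*The function.* Write $\langle z\rangle=\sqrt{1+z^2}$. Put
$$y_0=\sqrt{mg},\qquad S=C_0(y_0+1),\qquad z(y)=\frac{y^2-y_0^2}S,\qquad\gamma=C_0^{-1/2}\le\frac12.$$
Then $z(\sqrt{mp})=(p-g)/s(g)$. For real $y$, we have $|y|\le y_0+\sqrt{S|z|}$, and so
$$|y|/S\le2\gamma\langle z\rangle^{1/2},\qquad1/S\le\gamma^2.\tag{6}$$

Define
$$A(z)=\frac1{\langle z\rangle(1+\langle z\rangle)}+\frac1{4\langle z\rangle^5},\qquad\text{so that}\qquad z-z^3A(z)=\frac z{\langle z\rangle}-\frac{z^3}{4\langle z\rangle^5}.$$
For real $z$, the distance to each of $\pm i$ is $\langle z\rangle$. On the disk $|\zeta-z|\le\langle z\rangle/2$, the number $1+\zeta^2$ has modulus at least $\langle z\rangle^2/4$ and argument at most $\pi/3$ in absolute value. Thus $A$ is analytic there, and $|A|\le12\langle z\rangle^{-2}$.

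By (6), the map $z(\cdot)$ sends the disk of radius $\langle z\rangle^{1/2}/(10\gamma)$ about $y$ into this disk. For $H(y)=A(z(y))$, Cauchy's estimate gives
$$|H^{(6)}(y)|=O\big(\gamma^6\langle z(y)\rangle^{-5}\big).$$
Also by (6), $\langle z(y)\rangle^{1/2}$ is 1-Lipschitz. Hence for real $u$,
$$\langle z(y+u)\rangle^{-5}\le(1+|u|)^{10}\langle z(y)\rangle^{-5}.$$

Fix a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals 1 near 0. Let $\tilde H$ be its convolution with $H$. The kernel has integral 1 and its higher moments vanish. By Taylor's theorem, for large $C_0$,
$$|\tilde H-H|=O(\gamma^6)\langle z\rangle^{-5}\le\tfrac14\langle z\rangle^{-5}.$$
Consequently, $G=z-z^3\tilde H$ satisfies
$$\frac{|z|}{\langle z\rangle}-\frac{|z|^3}{2\langle z\rangle^5}\le\mathrm{sign}(z)\,G\le\frac{|z|}{\langle z\rangle}.$$
This implies (2) for $\Psi_g(p)=G(\sqrt{mp})$, because
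$$\frac{|z|}{\langle z\rangle}-\frac{|z|}{1+|z|}=\frac{2z^2}{\langle z\rangle(1+|z|)(1+|z|+\langle z\rangle)}\ge\frac{z^2}{2\langle z\rangle^3}\ge\frac{|z|^3}{2\langle z\rangle^5}.$$

The function $G$ is even, entire of exponential type at most 1, and bounded by 1 on the real line. Every such function satisfies $|G(\zeta)|\le e^{|\mathrm{Im}\,\zeta|}$ (Boas, 1954, Chapter 6).

*The estimators.* As functions of the Poisson mean $\zeta=np$, both $\Psi_g$ and $\Psi_g^4$ are therefore entire functions $F$ with
$$|F(\zeta)|\le e^{T|\mathrm{Im}\sqrt\zeta|},\qquad T=4\sqrt{m/n}.$$
Let $U(j)$ be the $j$th derivative of $e^\zeta F(\zeta)$ at 0. Its Taylor series shows that $\mathbb E\,U(\mathrm{Poi}(\zeta))=F(\zeta)$. Clearly $|U(0)|\le1$.

For $j\ge1$, take $\zeta=je^{i\theta}$ with $|\theta|\le\pi$, and let $u=|\sin(\theta/2)|\ge|\theta|/\pi$. Then
$$|e^\zeta F(\zeta)|\le e^{j-2ju^2+T\sqrt j\,u}\le e^{j-ju^2+T^2/4}.$$
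Cauchy's formula and $j!\le e\sqrt j\,(j/e)^j$ give
$$|U(j)|\le e\sqrt j\cdot\frac{e^{T^2/4}}{2\pi}\int_{\mathbb R}e^{-j\theta^2/\pi^2}d\theta\le3e^{4m/n}.\qquad∎$$

### B.2 Proof of Lemma 9

By homogeneity, measure all differences and $\lambda$ in units of $s(g)$. Write
$$v=p-g,\qquad u=p-q,\qquad b=q-g,\qquad\text{so that }v=u+b.$$

If $\alpha>1/20$, take $\mathrm{cost}(u)=|u|+\nu u$, $\chi=\Psi+\nu$ and $\lambda=b$. By (2),
$$|v|\le1+v\Psi\le1+|u|+b\Psi.$$
Adding $\nu v=\nu u+\nu b$ proves (3).

Now let $\alpha\le1/20$. Take
$$\mathrm{cost}(u)=(2-\alpha)|u|+\alpha\nu u,\qquad\chi=\Psi+\theta\Psi^4,$$
where $\theta=\pm1/10$ is chosen with $\theta\nu\ge0$. Both (2) and (3) are unchanged if we negate $v,u,b,\nu,\Psi,\theta$ and $\lambda$. It suffices to treat $b\ge0$. The two resulting values of $\lambda$ at $b=0$ both satisfy (3), and so does anything between them.

Let $(\kappa,j)=(1,1)$ if $\theta>0$, and $(\kappa,j)=(10/9,2)$ if $\theta<0$. Define
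$$w=1+\nu,\qquad\beta=\big(\alpha-b^{2/3}/20\big)_+,\qquad\lambda=w(1+\kappa b-2\beta).$$
Then $jw\le2$ and $0\le\lambda\le3(1+b)$. The cost is at least $wu$ for $u\ge0$, and equals $(2-\alpha w)|u|$ for $u\le0$. We also use that $\xi\pm\xi^4/10$ increases on $[0,1]$.

*Case $v\ge0$.* Let $y=\min\{v,b\}$ and $\xi=y/(1+y)$. The left side of (3) is $wv\le\mathrm{cost}(u)+wy$. By (2), $\chi\ge\xi+\theta\xi^4$. Moreover,
$$(1+\kappa y)(\xi+\theta\xi^4)\ge y.$$
This is immediate for $\theta>0$. For $\theta<0$, the left side is at least $y(1+\xi/9)(1-\xi/10)\ge y$.

Hence $\lambda\chi\ge w(1-2\beta)y\ge wy-4\beta b$. Since $\beta b\le\alpha(20\alpha)^{3/2}$, inequality (3) follows.

*Case $v=-y<0$.* It suffices to show
$$\lambda|\chi|\le w(1-\alpha)y+(2-\alpha w)b.$$
The right side is at least $w(1-\alpha)(y+jb)$. Put $\phi=y/\sqrt{1+y^2}$. Then $|\chi|\le\phi(1-\theta\phi^3)$ and $y/\phi\ge1+\phi^2/2$. So it suffices to prove
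$$(1+\kappa b-2\beta)(1-\theta\phi^3)\le(1-\alpha)\big(1+\phi^2/2+jb/\phi\big).$$

For either sign of $\theta$, we have $\kappa\phi(1-\theta\phi^3)\le0.9j$. The left side is thus at most $1-\beta+0.1\phi^2+0.9jb/\phi$. The right side is at least $1-\alpha+0.475\phi^2+0.95jb/\phi$. Their difference is at least
$$\beta-\alpha+\frac{\phi^2+b/\phi}{20}\ge\beta-\alpha+\frac{b^{2/3}}{20}\ge0.\qquad∎$$

### B.3 Proof of Theorem 7

The samples run out with probability at most $e^{-n}=O(\delta\bar\sigma)$. At this cost, we may treat the $Y_x$ as independent $\mathrm{Poi}(nf(x))$ variables, independent of $f^{\rm emp}$. Fix a closest $q\in\mathcal C$.

*Projection.* Let $D=\sum_x\mathrm{dist}(f(x),I_x)$. Since $(|y|-W)_+\le y^2/(4W)$,
$$\mathbb ED\le\frac1{4nW}\le\delta\bar\sigma.$$
If $\tilde f(x)$ is the projection of $f(x)$ onto $I_x$, then $\tilde f(x)-\tilde q(x)$ lies between 0 and $f(x)-q(x)$. The cost is nonnegative, positively homogeneous and 2-Lipschitz. Its linear part sums to zero over $f-q$. Therefore
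$$\sum_x\mathrm{cost}\big(f(x)-\tilde q(x)\big)\le(2-\alpha)\|f-q\|_1+2D.\tag{7}$$

*Gains.* Condition on $f^{\rm emp}$. By Lemmas 8 and 9, the gains in round $x$ have a known bound
$$B_x=O\Big((N/k)^{0.08}\big(W+s(f^{\rm emp}(x)+W)\big)\Big).$$
Since $NW\ge\bar\sigma$, we have $1/m\le50W$ and $1/m\le50NW^2$. It follows that
$$V=\sum_xB_x^2=O\big((N/k)^{0.16}NW^2\big).$$

In every run, the weighted gain is zero in each round. By Property 2, the total gain of $q$ is at most $\sqrt{2Vk}$.

Both $g^i(x)$ and the multipliers are determined before $Y_x$ is read. Thus $\sum_x\lambda(\chi-\hat\chi)$ is a martingale, and is sub-Gaussian with variance proxy $V$. Let $Z$ be the positive part of the largest value of $\sum_x\lambda\chi$ for $q$ among the runs. As $\ln J=O(\ell)$,
$$\mathbb EZ=O\big(\sqrt{V(k+\ln J)}\big)=O\big(\bar\sigma\,\ell^{3/2}(N/k)^{0.08+0.2-0.5}\big)=O(\delta\bar\sigma).$$

*Normalization.* Put $L_i=\|f-g^i\|_1+\nu_i(1-|g^i|)$. Summing (3) and using (7) gives
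$$L_i\le(2-\alpha)\|f-q\|_1+O(\alpha^{5/2})\sum_xs(g^i(x))+2D+Z.$$
This also holds for $i=0$ and $i=J$. Indeed, $L_0=2\sum(g^0-f)_+$ and $L_J=2\sum(f-g^J)_+$ are both at most $2D$.

Write $f^{\rm est}=\tau g^i+(1-\tau)g^{i+1}$. Having mass 1 means that
$$\tau(1-|g^i|)=(1-\tau)(|g^{i+1}|-1),$$
and this common value lies in $[0,NW]$. By convexity,
$$\|f-f^{\rm est}\|_1\le\tau L_i+(1-\tau)L_{i+1}+(\nu_{i+1}-\nu_i)NW.$$
The last term is at most $2\delta\bar\sigma$. Since $s(\cdot)$ is concave, the corresponding average of the two sums of $s$ is at most
$$\sum_xs(f^{\rm est}(x))\le C_0\big(\sqrt{N/m}+N/m\big)=O(\bar\sigma).$$
Take expectations and divide by 2. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 10

Assume without loss of generality that $\bar b\le v$. Let
$$D=\lceil9\ell\rceil,\qquad p_0=\max\Big\{r,\frac D{32n}\Big\},\qquad H=\sqrt{\frac{p_0D}{32n}},\qquad I=[p_0-H,p_0+H].$$
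Then $r\in I\subseteq[0,\infty)$ and $H=O(\ell^2s)$. We will construct laws on $I$ that share $D$ moments.

*Polynomials near $r$.* Let $Q$ have degree at most $D$, and let $\|Q\|=\max_I|Q|$. Write $r=p_0+H\cos\theta_0$ with $\theta_0\in[0,\pi]$. For real $\theta$ and $\tau\ge0$, Bernstein's growth bound is
$$|Q(p_0+H\cos(\theta+i\tau))|\le e^{D\tau}\|Q\|.$$
Also,
$$|\cos(\theta+i\tau)-\cos\theta_0|=2\Big|\sin\frac{\theta+\theta_0+i\tau}2\Big|\Big|\sin\frac{\theta-\theta_0+i\tau}2\Big|\ge\frac{\tau^2+\tau\sin\theta_0}4,$$
since both sines have modulus at least $\tau/2$, and one has modulus at least $(\sin\theta_0)/2$. Thus $|Q|\le e\|Q\|$ on the disk about $r$ of radius
$$R=\frac H4\Big(\frac1{D^2}+\frac{\sin\theta_0}D\Big)\le\frac H2.$$

If $p_0=r$, then $\sin\theta_0=1$ and $r\ge D/(32n)$. Otherwise $H=p_0$ and $H\sin\theta_0\ge\sqrt{rp_0}$. In both cases
$$R=\Omega\Big(\sqrt{r/(n\ell)}+1/(n\ell)\Big)=\Omega(s).$$
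Choose $c_0$ so that $v\le R/2$. Then $\mu_0$ and $\mu_1$ are supported on $I$.

By Cauchy's estimates, for $|p-r|\le R/2$, the Taylor polynomial of $Q$ of degree $j-1$ at $r$ has error at most
$$2e\,(|p-r|/R)^j\,\|Q\|.\tag{8}$$
In particular, $Q$ oscillates by at most $0.55\|Q\|$ on $|p-r|\le R/20$. Hence
$$\|Q\|\le3\max_{I'}|Q|,\qquad I'=\{p\in I:|p-r|\ge R/20\}.$$

*Matching moments.* On polynomials of degree less than $D$, define
$$\Lambda(Q)=\int(p-r)Q(p)\,d(\mu_0-\mu_1).$$
This functional vanishes on degrees less than $j$. By (8),
$$|\Lambda(Q)|\le\kappa\max_{I'}|Q|,\qquad\kappa=12e\,\bar b\,(v/R)^j.$$
By the Hahn–Banach and Riesz theorems, $\Lambda$ is represented by a signed measure $\xi$ on $I'$ of total variation at most $\kappa$. Set
$$\zeta=\frac{\xi}{p-r}-\Big(\int\frac{d\xi}{p-r}\Big)\delta_r.$$
Every polynomial of degree at most $D$ is a constant plus $(p-r)Q(p)$. Therefore $\zeta$ and $\mu_0-\mu_1$ agree on all such polynomials.

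The positive and negative parts $\zeta^+,\zeta^-$ have the same mass $z\le20\kappa/R$. Take
$$\zeta_0=\frac{\zeta^-}{1+z},\qquad\zeta_1=\frac{\zeta^+}{1+z},\qquad w=\frac z{1+z}.$$
The laws $\tilde\mu_i$ share $D$ moments and satisfy Parts 1 and 2.

*Poisson mixtures.* Let $A=4np_0$, and let $\pi_u$ be the mass function of $\mathrm{Poi}(A+u)$. Direct summation gives
$$\sum_y\frac{\pi_u(y)\pi_{u'}(y)}{\pi_0(y)}=e^{uu'/A}.$$
For $u=4n(P-p_0)$ with $P\in I$, we have $u^2/A\le D/8$. Apply Cauchy–Schwarz and expand the exponential. The terms of order at most $D$ cancel, so the squared $\ell_1$ distance between the mixtures is at most
$$4\sum_{i>D}\frac{(D/8)^i}{i!}\le4\sum_{i>D}(e/8)^i\le4\cdot2^{-D}.$$
Their TV distance is at most $2^{-D/2}\le e^{-3\ell}$. ∎

### C.2 Proof of Theorem 11

Both lower bounds use the following reduction. Draw a nonnegative vector $P$, put $f=P/|P|$, and observe independent counts $Y_x\sim\mathrm{Poi}(4nP_x)$. If their total is at least $n$, then $n$ of the observations, chosen at random, are independent samples from $f$. Let $g$ be the estimator's output on them. Otherwise say that the reduction *fails*, and let $g$ be uniform.

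We may assume $n\ge\sqrt N$, since extra samples can be ignored. Split $[N]$ into $M$ nearly equal intervals. Let $S$ be the union of $aM$ cyclically consecutive intervals, with a uniformly random start. The class consists of the uniform distributions on the $M$ possible sets $S$.

Fix $\gamma\in(0,1)$. The laws
$$\mu_0=a\,\delta_{r/a}+(1-a)\delta_0,\qquad\mu_1=\gamma\,\delta_{r/\gamma}+(1-\gamma)\delta_0$$
both have mean $r$. Apply Lemma 10 with $k=j=1$. Since $s/r\ge N/(n\ln N)\to\infty$, we get $w=o(1)$ and $\int p\,d\zeta_i=o(r)$.

Draw the $P_x$ independently, from $\tilde\mu_0$ on $S$ and from $\tilde\mu_1$ elsewhere. In probability, $|P|\to1$, and the overlap of $f$ with the uniform distribution on $S$ tends to $a$. The reduction fails with probability $o(1)$.

It remains to bound $\sum_x\min\{g(x),P_x\}$. Observed symbols contribute at most
$$\sum_x\mathbb E\big[P_x\min\{1,4nP_x\}\big]=o(1)$$
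in expectation.

Given $S$, conditioning on $Y_x=0$ can only decrease the probability that $P_x>0$, and the other counts carry no information about $P_x$. Unobserved symbols therefore contribute at most
$$a\,\mathbb E\,g(S)+\gamma+o(1).$$

For every $S$, the law of $Y$ is within TV distance $N^{-2}$ of one fixed law. Each symbol lies in $S$ with probability $a$. Hence $\mathbb E\,g(S)\le a+o(1)$, and
$$\mathbb E\,\mathrm{ov}(f,g)\le a^2+\gamma+o(1).$$
As $\gamma$ is arbitrary, some $f$ has both required properties. ∎

### C.3 Proof of Theorem 12

Since $\Delta_\alpha$ is nonincreasing in $n$, we may assume $n\ge N\sqrt\alpha/\ell$. At that sample size the claimed bound is already of order $\alpha^2$. Now $\sqrt\alpha\,\bar\sigma\le2$.

For a small constant $c>0$, set
$$v=c\sqrt\alpha\,s\le r,\qquad b=c\alpha v.$$
Constants in $O(\cdot)$ below do not depend on $c$. We fix $c$ first and then take $N/k$ large.

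*The class.* Split $[N]$ into $k$ nearly equal blocks. Choose $h:[N]\to[-1,1]$ that sums to zero on each block and satisfies $\sum|h|\ge N/2$. On each block, $h$ may be either linear or a two-piece step function. For $\omega\in\{\pm1\}^k$, let
$$q_\omega(x)=r+\omega_{\mathrm{block}(x)}\,b\,h(x).$$
Write $b_x=b|h(x)|$ and $B=\sum_xb_x\ge Nb/2$.

*The prior.* Let $\pi_x=b_x/(b_x+v)\le c\alpha$. The two laws
$$(1-\pi_x)\,\delta_{r\pm b_x}+\pi_x\,\delta_{r\mp v}$$
have mean $r$, variance $b_xv$, and mean absolute deviation at most $2b_x$. Modify them by Lemma 10 with $j=2$. The added parts have mass $O(c\alpha)$ and first absolute moment $O(c\alpha)b_x$ about $r$.

Choose $\omega$ uniformly. Draw the $P_x$ independently, each from the modified law whose first atom is $q_\omega(x)$. Call the draw *regular*, *moved* or *added* according to whether it comes from the first atom, the second atom or the added part. Since $\pi_x(v+b_x)=b_x$,
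$$\mathbb E\|P-q_\omega\|_1\le(1+O(c\alpha))B.\tag{9}$$
Separating the added draws and using the variance of the others,
$$\mathbb E\big||P|-1\big|\le O(c\alpha)B+\sqrt{vB}=O(c\alpha)B.\tag{10}$$
The last step holds because $v/B\le2/(c\alpha N)$ and $\alpha^3N$ is large.

*The estimator's loss.* Fix $x$. Let $\bar g$ be the projection of $g(x)$ onto $[r-b_x,r+b_x]$, and let $u=\min\{v,|g(x)-\bar g|\}$. Then
$$|g(x)-P_x|\ge\begin{cases}|\bar g-q_\omega(x)|+u&\text{on a regular draw},\\ v-b_x-u&\text{on a moved draw}.\end{cases}$$
We bound the three contributions separately.

First, flipping the sign of the block containing $x$ changes the law of $Y$ by at most $(2N/k)e^{-3\ell}\le c\alpha$ in TV distance. It moves $q_\omega(x)$ from one end of the interval to the other. So $\mathbb E|\bar g-q_\omega(x)|\ge(1-c\alpha)b_x$. Restricting to regular draws loses $O(c\alpha)b_x$.

Second, the term $v-b_x$ contributes $(1-O(c\alpha))\pi_x(v-b_x)=(1-O(c\alpha))b_x$.

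Third, consider the terms $\pm u$. Condition on $\omega$ and the other counts. Let $L$ be the likelihood ratio of $Y_x$ for a moved draw against a regular draw. Under the regular draw,
$$\mathbb EL^2\le\exp\Big(\frac{4n(v+b_x)^2}{r-b_x}\Big)=O(1),$$
because $v\le\min\{r,s\}$ implies $nv^2/r\le4/\ell$. Using $0\le u\le v$ and $(y-\frac12)_+\le y^2/2$, these terms contribute at least
$$-v\,\mathbb E\big(\pi_xL-\tfrac12\big)_+\ge-O(v\pi_x^2)=-O(c\alpha)b_x.$$

Summing over $x$ gives
$$\mathbb E\|g-P\|_1\ge(2-O(c\alpha))B.\tag{11}$$

*Conclusion.* Each draw is regular with probability at least 0.9, and is then at least $0.9r$. The reduction therefore fails with probability $e^{-\Omega(N)}+e^{-\Omega(n)}\le e^{-\Omega(\sqrt N)}$. On failure, $\|g-P\|_1=O(\ell^2Ns)$. As $\alpha B\ge c^2\alpha^{5/2}Ns/2$ and $\alpha^{5/2}\ge N^{-1/5}$, failures contribute at most $c\alpha B$.

Suppose the estimator has factor $2-\alpha$ and additive term $\epsilon$. Since $\|f-P\|_1=\big||P|-1\big|$, inequalities (9)–(11) imply
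$$2\epsilon\ge\big(2-(2-\alpha)-O(c\alpha)\big)B\ge\alpha B/2=\Omega(\alpha^{5/2}\bar\sigma).\qquad∎$$

### C.4 Proof of Theorem 13 and Corollary 14

For the theorem's upper bound, take the better of Theorem 5(1) and Theorem 7, noting that $(k/N)^{1/5}\le\alpha^{5/2}$. Theorem 12 gives the second term of the lower bound. The first term is the standard Assouad bound $\Omega(\sqrt{k/n})$ for $2^k$ distributions on $2k$ symbols, which holds already when $\mathrm{opt}=0$ (Devroye & Lugosi, 2001).

For the corollary, there are at most $N^t$ partitions of $[N]$ into at most $t$ intervals. The volume argument of Appendix A.1 gives an $\epsilon/4$-net of $\mathcal P_{t,d}$ of logarithmic size $O(t(d+1)\ln(N/\epsilon))$. This is at most $k=\lfloor\sqrt N\rfloor$ under the hypotheses of Part 2, and for large $N$ in Part 1. Applying Theorem 7 to the net proves the upper bounds that involve $N$.

Enlarging a class cannot decrease $\Delta_\alpha$. Hence Theorem 12 with $k=1$ applies to $\mathcal P_{t,d}$ whenever $(t,d)\ne(1,0)$. If $\epsilon\le c\alpha^2$, it forces $\alpha^{5/2}(\sigma+\sigma^2)=O(\epsilon)$. This is the lower bound of Part 2.

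Finally, $2\,\mathrm{opt}-\mathrm{opt}^2\le(2-\alpha)\mathrm{opt}+\alpha^2/4$, so Theorem 5(3) gives $n^*=O(1)$ when $\epsilon>\alpha^2/4$. When $\epsilon<\alpha^2/4$, choose a rational $a$ near $1-\alpha/2$ with
$$1-a^2-(2-\alpha)(1-a)>\epsilon.$$
Theorem 11 then rules out $n^*=o(N/\log N)$ along every subsequence. ∎
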